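\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Changes-in-Changes with a Stochastic Bridge:\\ Sharp Bounds and an Exact Criterion for Identification}
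\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Changes-in-changes (CiC) relies on a deterministic, monotone bridge from the baseline outcome to the untreated follow-up outcome. A new persistent shock between the two periods generally destroys such a bridge. We determine what can be learned when the bridge is an arbitrary Markov kernel, for outcomes and unmeasured confounders of any type. The sharp identified set is generated by martingale couplings. With two control groups, we give a necessary and sufficient condition for point identification of a continuous counterfactual distribution, of which CiC and proximal causal inference are the two extreme cases. Under a shape condition on observed baseline data, we also obtain the whole identified set in closed form. With any number of control groups, its diameter is bounded by the product of a curvature and an information loss, both observable. If one control group has a strictly increasing baseline likelihood ratio, a single placebo effect is zero if and only if the deterministic bridge holds. Finally, we construct debiased confidence intervals that are valid under the stochastic bridge and, under regularity conditions, have root-$n$ length when the deterministic bridge is correct.
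\end{abstract}

\section{Introduction}

Can the data tell us whether a changes-in-changes estimate is right? Consider a training program evaluated with earnings measured before and after enrollment. The CiC method of \citet{athey2006identification} learns a quantile-quantile map from the controls and applies it to the baseline earnings of the treated. \citet{sun2025debiased}, henceforth ST, justify this under a confounder of any dimension by assuming a \emph{distributional bridge}: a single monotone map carries the baseline law to the untreated follow-up law at every value of the confounder. They also derive an efficient estimator that adjusts for continuous covariates.

This assumption leaves no room for new shocks. If earnings receive a permanent innovation between the periods, groups of workers become harder to tell apart, and no one-to-one map reproduces that. An investigator with a second control group can run a placebo analysis, but such an analysis is ordinarily only a falsification test. A zero placebo effect does not establish the assumption, and a nonzero one does not say how large the bias is.

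We allow the bridge to be random and drop monotonicity. What remains is that the baseline outcome is at least as informative about the confounder as the untreated follow-up outcome, in the sense of \citet{blackwell1953}. This model contains ST's model, transformation models with permanent shocks, and unconfoundedness given the lagged outcome.

Our first contribution is the identification theory of this model. Theorem~\ref{thm:set} gives the sharp identified set. Theorem~\ref{thm:closed} computes it for one control group, and for two under a convexity condition. Theorem~\ref{thm:point} says exactly when two control groups reduce it to a point, and Theorem~\ref{thm:size} bounds its size for any number of groups. Under a monotone likelihood ratio, the placebo analysis becomes decisive: its effect is zero exactly when ST's bridge holds, and otherwise it bounds the bias of CiC with identified multipliers (Corollary~\ref{cor:placebo}).

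Our second contribution concerns inference. The sharp bounds are minimax values of ST's estimating function, once its weight is allowed to differ across control groups (Theorem~\ref{thm:dual}). This yields confidence intervals whose validity needs a convergence rate for only one nuisance function, a baseline classifier (Theorem~\ref{thm:ci}). When ST's model is true, a suitable second control group lets these intervals keep length of order $n^{-1/2}$ (Corollary~\ref{cor:rootn}).

\subsection{Related Literature}

Several lines of work weaken the assumptions of difference-in-differences and CiC:
\begin{itemize}
\item \emph{Structural extensions} allow changing noise in additive models \citep{bonhomme2011}, vector outcomes under cyclical monotonicity \citep{torous2024}, or nonseparable models with three blocks of periods and completeness conditions \citep{ishimaru2026}.
\item \emph{Bounding approaches} restrict departures from the identifying assumption through pre-treatment periods \citep{rambachan2023,hounyo2026} or information constraints \citep{breunig2026}.
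\item \emph{Bracketing approaches} compare difference-in-differences with lagged-outcome adjustment \citep{angrist2009,ding2019}, or use two control groups whose trends enclose that of the treated \citep{hasegawa2019,ye2024}. On second control groups in general, see \citet{rosenbaum1987}.
\item \emph{Proximal causal inference} uses a treatment proxy that is rich relative to the confounder \citep{miao2018,cui2024}. \citet{ghassami2023} give bounds without completeness, and theirs is the closest causal work to ours. Here the control group label is the treatment proxy, it may be binary, and the bounds are sharp.
\end{itemize}

Our tools come from the comparison of experiments \citep{blackwell1953,strassen1965} and martingale transport. \citet{wang2022} study kernels that transport several measures at once, including duality and the link to martingales. Theorems~\ref{thm:set} and~\ref{thm:dual} adapt those ideas to the causal problem. The one-group case of Theorem~\ref{thm:closed} is a form of classical majorization \citep{ryff1965}. The extremal couplings in the two-group case are the shadow couplings of \citet{bj2016,bj2021}, whose convex-minorant formula is due to \citet{bhn2022}; we give a short direct proof of what we need. The decomposition into intervals in Theorem~\ref{thm:point} is also from \citet{bj2016}. Inference that stays valid under misestimated dual functions follows an idea of \citet{ji2023}. To our knowledge, the resulting description of the counterfactual, the identification criterion, the product bound and the placebo equivalence are new.

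\section{Setting and Notation}

We observe independent copies of $W=(Y_0,Y_1,G,L)$. The outcome $Y_t$ takes values in a standard Borel space $\Y_t$, and $L$ is a vector of pre-treatment covariates. The two outcome spaces may differ, so $Y_0$ can be a whole pre-treatment history. The label $G\in\{*,1,\dots,J\}$ equals $*$ for treated units and otherwise indexes $J\ge1$ control groups, such as regions or cohorts not yet treated. Write $A=\Ind\{G=*\}$ and $\pi=\Pr(A=1)>0$. The unmeasured confounder $U$ is an arbitrary random element.

The targets are the law of the untreated potential outcome $Y_1^{a=0}$ among the treated and, for a bounded function $h$, the average treatment effect on the treated (ATT)
\[
\theta=\E\{h(Y_1^{a=1})-h(Y_1^{a=0})\mid A=1\}.
\]

The following objects are defined given $L=l$. We suppress $l$ except when averaging over it. Let $P_t$ and $P_{t,j}$ be the laws of $Y_t$ given $A=0$ and given $G=j$. Let $r$ be the density of the baseline law of the treated with respect to $P_0$, with $r=1$ in strata that have no treated units. Put
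\[
R=r(Y_0),\qquad S_t=s_t(Y_t),\qquad s_t(y)=\bigl\{\Pr(G=j\mid Y_t=y,A=0)\bigr\}_{j=2}^J ,
\]
with $S_t=0$ when $J=1$. Thus $S_t$ records what the period-$t$ outcome reveals about a control unit's group. We write $\E_0$ for expectation among controls and $\E[X;B]$ for $\E[X\Ind_B]$. Note that $\E_0S_0=\E_0S_1$. Quantile functions are denoted by $F^{-1}$, and $\conv f$ is the greatest convex minorant of $f$ on $\R$.

\section{Identification}

We first state the model and its identified set. We then compute the set, characterize when it is a point, bound its size, and give examples. Proofs are in Supplementary Material~\ref{app:proofs}.

\begin{assumption}[Setting]\label{as:setting}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item (Consistency and No Anticipation) $Y_1=Y_1^{a=A}$ and $Y_0=Y_0^{a=0}$.
\item (Latent Unconfoundedness) $G\indep Y_t^{a=0}\mid L,U$ for $t=0,1$.
\item (Overlap) $\Pr(A=1\mid Y_0,L)<1$ almost surely.
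\end{enumerate}
\end{assumption}

When $J=1$, this is implied by ST's Assumption~1. When $J\ge2$, part (b) also requires that control groups differ in their untreated outcomes only through $(L,U)$.

\begin{assumption}[Stochastic Bridge]\label{as:bridge}
There is a measurable function $\gamma$ such that, for a uniform variable $\xi$ independent of all other variables, almost surely
\[
\gamma(Y_0^{a=0},L,\xi)\mid L,U\ \overset{d}{=}\ Y_1^{a=0}\mid L,U .
\]
\end{assumption}

ST's distributional bridge is the special case in which the outcomes are real and $\gamma$ is nondecreasing in its first argument and free of $\xi$. We call it the \emph{deterministic bridge}.

Let $\M$ be the set of couplings $\Pi$ of $P_0$ and $P_1$ that satisfy the martingale condition
\begin{equation}\label{eq:mart}
\E_\Pi(S_0\mid Y_1)=S_1 .
\end{equation}
These couplings need not equal the observed joint law of the panel. Define
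\[
Q_\Pi(B)=\E_\Pi[R;\,Y_1\in B],\qquad \Q=\{Q_\Pi:\Pi\in\M\}.
\]

\begin{theorem}[Sharp Identified Set]\label{thm:set}
Fix a law of $W$ that satisfies overlap.
\begin{enumerate}[label=(\alph*)]
\item It is consistent with Assumptions~\ref{as:setting} and~\ref{as:bridge} if and only if $\M_l\neq\emptyset$ for almost every $l$. The possible laws of $Y_1^{a=0}$ given $A=1,L=l$ are then exactly the $Q_{\Pi_l}$, as $l\mapsto\Pi_l\in\M_l$ ranges over measurable choices.
\item In that case the identified set of $\theta$ is $[\theta^-,\theta^+]$, where
\[
\theta^-=\E\Bigl\{h(Y_1)-\max_{Q\in\Q_L}\textstyle\int h\dd Q\Bigm|A=1\Bigr\}
\]
and $\theta^+$ is defined with the minimum in place of the maximum.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:pos}
ST also require $\Pr(A=1\mid L,U)$ to be bounded away from zero and one. Adding this does not shrink the set if, for some $c>0$ and all $l$, we have $c\le r\le1/c$, $c\le\Pr(A=1\mid L=l)\le1-c$, and the joint law of $(Y_0,Y_1)$ in each control group dominates $c\,P_{0,j}\otimes P_{1,j}$.
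\end{remark}

Assumptions~\ref{as:setting} and~\ref{as:bridge} are maintained from here on. For $J\le2$ the variables $S_t$ are scalar, and we define the \emph{information gap}
\[
D(k)=\E_0(k-S_0)_+-\E_0(k-S_1)_+,\qquad k\in\R .
\]
For $k\in(0,1)$, this is the increase in the Bayes risk of classifying the control groups, with error costs $k$ and $1-k$, when $Y_1$ is used in place of $Y_0$. It vanishes outside $(0,1)$. By Jensen's inequality and Strassen's theorem, $\M\neq\emptyset$ if and only if $D\ge0$. Given overlap, this inequality is therefore the entire testable content of the model. For measurable $B\subseteq\Y_1$, put
\[
g_B(k)=\E_0[(k-S_1)_+;\,Y_1\in B],\qquad d_B=\conv(g_B+D)-g_B .
\]

\begin{theorem}[Closed Form]\label{thm:closed}
Define a set function $v$ as follows.
\begin{enumerate}[label=(\alph*)]
\item If $J=1$, let $v(B)=\int_{1-P_1(B)}^1F_{R\mid A=0}^{-1}(u)\dd u$.
\item If $J=2$ and $R=\rho(S_0)$, where $\rho$ is convex or concave on an open interval containing $S_0$ almost surely, let
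\[
v(B)=\E_0[\rho(S_1);\,Y_1\in B]+
\begin{cases}
\int d_B\dd\rho' & \text{if $\rho$ is convex},\\[2pt]
\int (D-d_{B^c})\dd\rho' & \text{if $\rho$ is concave}.
\end{cases}
\]
\end{enumerate}
In both cases, $\Q$ is exactly the set of probability measures $Q$ with $Q(B)\le v(B)$ for all $B$. For every bounded $h\ge0$,
\begin{equation}\label{eq:choquet}
\max_{Q\in\Q}\int h\dd Q=\int_0^\infty v(\{h>t\})\dd t .
\end{equation}
If $Y_1$ is real, one member of $\Q$ attains $v((y,\infty))$ for all $y$, and another attains $v((-\infty,y))$ for all $y$. These give sharp bounds on all counterfactual quantiles simultaneously.
\end{theorem}

The condition in (b) concerns observed baseline data only. It holds, for instance, when the three baseline laws belong to a one-parameter exponential family and the two control laws differ. The follow-up outcome is unrestricted and may be discrete or multivariate.

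\begin{remark}\label{rem:bracket}
Suppose that the outcomes are real and $P_0$ is atomless, and let
\[
\gamma_0=F^{-1}_{Y_1\mid A=0}\circ F_{Y_0\mid A=0}
\]
be the CiC map. If $J=1$ and $r$ is nondecreasing, then $v((y,\infty))=\Pr\{\gamma_0(Y_0)>y\mid A=1\}$. So the CiC counterfactual is the stochastically largest element of $\Q$, and it remains a sharp bound when the deterministic bridge fails. The lagged-outcome counterfactual also lies in $\Q$, since for $J=1$ the observed control coupling belongs to $\M$. This orders the two methods at every quantile.
\end{remark}

We next ask when the counterfactual is identified exactly. The open set $\{D>0\}$ is a countable union of disjoint open intervals $I$. Let $I^*$ be $I$ together with each endpoint at which the one-sided derivative of $D$, taken from inside $I$, is nonzero.

\begin{theorem}[Point Identification]\label{thm:point}
Let $J\le2$ and let $P_1$ be atomless. Then $\Q$ is a singleton if and only if both of the following hold.
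\begin{enumerate}[label=(\roman*)]
\item For each interval $I$ there are constants $\alpha_I,\beta_I$ such that $R=\alpha_I+\beta_IS_0$, $P_0$-almost surely on $\{S_0\in I^*\}$.
\item For almost every value $s$ of $S_1$ with $D(s)=0$, either $R$ is degenerate given $S_0=s$, or $Y_1$ is degenerate given $S_1=s$.
\end{enumerate}
In that case, with $\bar r(s)=\E_0(R\mid S_0=s)$, the counterfactual law has density
\begin{equation}\label{eq:point}
\frac{\mathrm dQ}{\mathrm dP_1}=
\begin{cases}
\alpha_I+\beta_IS_1 & \text{if } S_1\in I,\\
\bar r(S_1) & \text{if } D(S_1)=0 .
\end{cases}
\end{equation}
\end{theorem}

Two familiar methods are the extreme cases. If no information is lost, so that $D\equiv0$, and $s_1$ is one-to-one, the criterion holds whatever $r$ is. When $s_0$ and $s_1$ are strictly increasing, \eqref{eq:point} is then the CiC counterfactual. If instead a single interval contains all values of $S_0$, the criterion says that the baseline law of the treated is a signed mixture $\omega P_{0,1}+(1-\omega)P_{0,2}$. This is the existence of a proximal treatment bridge, and \eqref{eq:point} is the proximal weighting formula $\omega P_{1,1}+(1-\omega)P_{1,2}$. By the theorem, every case of point identification is a patchwork of these two mechanisms. With one control group, identification requires $r\equiv1$.

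The two mechanisms also reinforce each other when neither is exact. For any $J$, define the \emph{information loss} $\Delta=\E_0\|S_0\|^2-\E_0\|S_1\|^2$.

\begin{theorem}[Size of the Identified Set]\label{thm:size}
Let $\rho$ be any function on the simplex $\{s\ge0:\sum_js_j\le1\}$ whose gradient is $\kappa$-Lipschitz. Every $Q\in\Q$ satisfies
\[
\E_0\Bigl|\frac{\mathrm dQ}{\mathrm dP_1}(Y_1)-\rho(S_1)\Bigr|\le \E_0|R-\rho(S_0)|+\frac{\kappa\Delta}{2}.
\]
In particular, if $R=\rho(S_0)$, then $|Q(B)-Q'(B)|\le\kappa\Delta/2$ for all $Q,Q'\in\Q$ and all $B$. The constant $1/2$ cannot be improved.
\end{theorem}

The curvature $\kappa$ measures the failure of a treatment bridge, and $\Delta$ measures the failure of a lossless outcome bridge. Only their product matters. The approximation $\rho(S_1)$ uses no quantiles: one regresses $R$ on $S_0$ and evaluates the fit at $S_1$.

For real outcomes, the error of CiC can be read from an ordinary placebo analysis.

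\begin{corollary}[Placebo Analysis]\label{cor:placebo}
Let $J\ge2$, let the outcomes be real with $Y_1$ bounded and $P_0$ atomless, and suppose that $r_2=\mathrm dP_{0,2}/\mathrm dP_0$ is strictly increasing. Define the observable placebo error and the unobservable CiC error by
\[
b=\E\{\gamma_0(Y_0)-Y_1\mid G=2\},\qquad b_*=\E\{\gamma_0(Y_0)-Y_1^{a=0}\mid A=1\}.
\]
\begin{enumerate}[label=(\alph*)]
\item We have $b\ge0$, and $b=0$ if and only if the deterministic bridge holds.
\item If $r-\underline k\,r_2$ and $\overline k\,r_2-r$ are nondecreasing, then $\underline k\,b\le b_*\le\overline k\,b$.
\end{enumerate}
\end{corollary}

Because $b\ge0$ in every covariate stratum, an average of $b$ over $L$ with positive weights vanishes only if $b$ vanishes almost everywhere. Within our model, one scalar therefore decides an assumption about entire conditional distributions given an unobserved variable. Part (b) resembles the relative-magnitude restrictions of \citet{rambachan2023}, but here the multipliers are the extreme slopes of $r$ against $r_2$ and are identified.

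\begin{example}[Transformation Model with a Permanent Shock]\label{ex:shock}
Extend ST's Example~1 to
\[
Y_0^{a=0}=\beta_0\{k_0(L)+m(U,L)+\epsilon_0\},\qquad
Y_1^{a=0}=\beta_1\{k_1(L)+m(U,L)+\zeta+\epsilon_1\}.
\]
Given $(L,U)$, let $\epsilon_0$ and $\epsilon_1$ have the same law and each be independent of $G$. Given $L$, let $\zeta$ be independent of $(U,G,\epsilon_1)$. All terms may be vectors, $\beta_0$ is one-to-one, and $\beta_1$ is arbitrary. Assumption~\ref{as:bridge} holds with $\gamma=\beta_1\{\beta_0^{-1}(y)+k_1(l)-k_0(l)+\zeta'\}$, where $\zeta'$ is a fresh draw of $\zeta$ given $L=l$.
\end{example}

\begin{example}[Selection on the Lagged Outcome]
If $G\indep Y_1^{a=0}\mid Y_0,L$, take $U=Y_0$. The transition law of the untreated outcome is then a stochastic bridge.
\end{example}

\begin{example}[Value of a Second Control Group]
In Example~\ref{ex:shock}, omit covariates and let $\beta_1$ be one-to-one. Suppose that $\beta_0^{-1}(Y_0)$ is normal with variance one and means $-\delta,\delta,\mu$ in groups $1,2,*$, where $\mu>\delta>0$, and that $\zeta\sim\N(0,\sigma^2)$. Then $\rho(s)\propto s^{a}(1-s)^{1-a}$ with $a=(\mu+\delta)/(2\delta)>1$, which is convex. Completing the square gives
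\[
\rho(S_1)\dd P_1=e^{-\eta}\dd Q_{\rm true},\qquad \eta=\frac{(\mu^2-\delta^2)\sigma^2}{2(1+\sigma^2)} .
\]
By Jensen's inequality, every $Q\in\Q$ dominates this measure. For $\mu=\sigma=1/2$ and $\delta=1/4$, the identified set has total variation diameter at most $1-e^{-\eta}<0.019$. With only the closer control group, the increasing and decreasing bridges are both admissible, and their counterfactuals are at distance $\Pr\{|\N(0,1)|\le1/4\}>0.197$. The analyst needs to know neither the transformations nor the law of the shock.
\end{example}

\section{Estimation}

We now average over covariates and construct confidence intervals for $\theta$. We treat the lower endpoint. The upper endpoint follows on replacing $h$ by $-h$.

\subsection{Estimating Function}

Take $\Y_1$ to be a compact metric space and $h$ to be continuous. This loses no generality: if $\iota$ is a Borel embedding of $\Y_1$ in $[0,1]$, the map $y\mapsto(\iota(y),h(y))$ places $\Y_1$ in such a space. Let $\Psi$ be the set of bounded measurable $\psi=\{\psi_j(y,l)\}_{j=1}^J$ that are continuous in $y$. Let $p=p(Y_0,L)$ be the vector with entries $p_g=\Pr(G=g\mid Y_0,L)$. For $q\in\R^{J+1}$, put
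\[
\Phi_\psi(q,l)=\max_{y\in\Y_1}\Bigl\{q_*h(y)-\sum_{j=1}^Jq_j\psi_j(y,l)\Bigr\}.
\]

\begin{theorem}[Minimax Representation]\label{thm:dual}
With $\tilde\gamma=\tilde\gamma(Y_0,L)$ ranging over measurable maps into $\Y_1$,
\begin{align*}
\pi\theta^-&=\sup_{\psi\in\Psi}\min_{\tilde\gamma}\E\bigl[A\{h(Y_1)-h(\tilde\gamma)\}+(1-A)\{\psi_G(\tilde\gamma,L)-\psi_G(Y_1,L)\}\bigr]\\
&=\sup_{\psi\in\Psi}\E\bigl[Ah(Y_1)-(1-A)\psi_G(Y_1,L)-\Phi_\psi(p,L)\bigr].
\end{align*}
\end{theorem}

Take $h(y)=y$ and let every $\psi_j$ be an antiderivative of the treatment odds $\nu$. The first integrand is then ST's efficient estimating function, up to centering and the factor $\pi$.

\subsection{Debiased Estimator}

Fix $c>0$, and let $\mathbb S_c$ be the set of probability vectors $q$ with $q_*\le1-c$. Call $(\psi,\Phi)$ a \emph{dual pair} if $\psi\in\Psi$ and $\Phi(q,l)\ge\Phi_\psi(q,l)$ for all $q\in\mathbb S_c$ and all $l$. If $p\in\mathbb S_c$, Theorem~\ref{thm:dual} shows that every dual pair gives a valid bound:
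\begin{equation}\label{eq:weak}
\theta(\psi,\Phi):=\pi^{-1}\E\bigl[Ah(Y_1)-(1-A)\psi_G(Y_1,L)-\Phi(p,L)\bigr]\le\theta^- .
\end{equation}

Split the data in two. On the training part, choose a dual pair $(\hat\psi,\hat\Phi)$ with $\hat\Phi$ differentiable in $q$, and fit a classifier $\hat p$ by any method. For the $n$ remaining observations compute
\[
\varphi=Ah(Y_1)-(1-A)\hat\psi_G(Y_1,L)-\hat\Phi(\hat p,L)-\nabla\hat\Phi(\hat p,L)^\top(e_G-\hat p),
\]
where $e_G$ is the indicator vector of the group. With $\hat\pi=n^{-1}\sum_iA_i$, set
\[
\hat\theta^-=\frac{1}{n\hat\pi}\sum_i\varphi_i,\qquad
(\hat\sigma^-)^2=\frac1{n\hat\pi^2}\sum_i(\varphi_i-A_i\hat\theta^-)^2 .
\]
Obtain $\hat\theta^+$ and $\hat\sigma^+$ symmetrically. With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, report
\[
\mathrm{CI}=\bigl[\hat\theta^--z_{\alpha/2}\hat\sigma^-/\sqrt n,\ \hat\theta^++z_{\alpha/2}\hat\sigma^+/\sqrt n\bigr].
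\]

\begin{remark}[Smooth Dual Pairs]
For any $\psi\in\Psi$, let $\Phi(q,l)=\E\,\Phi_\psi(q+\varepsilon Z,l)$ with $Z$ a standard normal vector. Since $\Phi_\psi$ is convex and Lipschitz in $q$, we have $\Phi_\psi\le\Phi\le\Phi_\psi+O(\varepsilon)$, and $\nabla\Phi$ is bounded and Lipschitz. Smooth dual pairs therefore come arbitrarily close to $\theta^-$.
\end{remark}

\subsection{Asymptotic Properties}

Below, $\|\cdot\|_2$ is the $L^2$ norm over a new observation.

\begin{assumption}[Regularity and Rate]\label{as:rate}
For fixed $c,C>0$, and for both endpoints:
\begin{enumerate}[label=(\alph*)]
\item $\pi\ge c$, both $p$ and $\hat p$ lie in $\mathbb S_c$, and $\Var(\varphi\mid A=1,\text{training data})\ge c$;
\item $\hat\psi$, $\hat\Phi$ and $\nabla\hat\Phi$ are bounded by $C$, and $\nabla\hat\Phi$ is $C$-Lipschitz on $\mathbb S_c$;
\item $\|\hat p-p\|_2=o_P(n^{-1/4})$.
\end{enumerate}
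\end{assumption}

\begin{theorem}[Valid Inference]\label{thm:ci}
Along any sequence of data-generating processes satisfying Assumptions~\ref{as:setting}--\ref{as:rate},
\[
\sqrt n\,\{\hat\theta^--\theta(\hat\psi,\hat\Phi)\}/\hat\sigma^-\overset{d}{\to}\N(0,1),
\qquad
\liminf_{n\to\infty}\Pr\{[\theta^-,\theta^+]\subseteq\mathrm{CI}\}\ge1-\alpha .
\]
\end{theorem}

The dual pair need not converge to anything. A poor choice lengthens the interval but does not reduce its asymptotic coverage below $1-\alpha$.

We now give an explicit choice. Let $\Y_1=[0,1]$ and $h(y)=y$, and let $P_1$ be atomless. Fix constants $\lambda=(\lambda_2,\dots,\lambda_J)$ and $\lambda_1=0$, and define
\[
T=\frac{p_*}{1-p_*}+\lambda^\top S_0,\qquad m_\lambda(\cdot,l)=F^{-1}_{T\mid A=0,L=l}\circ F_{Y_1\mid A=0,L=l}.
\]
Let $\hat m$ be a uniformly bounded estimate of $m_\lambda$, constrained so that $\hat m(y,l)-cy$ is nondecreasing in $y$. Take $\hat\psi_j(y,l)=\int_0^y\{\hat m(x,l)-\lambda_j\}\dd x$ and $\hat\Phi=\Phi_{\hat\psi}$. If $\hat\gamma$ is the maximizer defining $\hat\Phi(\hat p,L)$, then
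\begin{equation}\label{eq:score}
\varphi=A(Y_1-\hat\gamma)+(1-A)\int_{Y_1}^{\hat\gamma}\{\hat m(x,L)-\lambda_G\}\dd x .
\end{equation}

\begin{corollary}[Root-$n$ Length]\label{cor:rootn}
This dual pair satisfies Assumption~\ref{as:rate}(b). Suppose that the rest of Assumption~\ref{as:rate} holds and that $\|(1-A)(\hat m-m_\lambda)(Y_1,L)\|_2=o_P(n^{-1/4})$. Then $\sqrt n(\hat\theta^--\theta^-)/\hat\sigma^-\overset{d}{\to}\N(0,1)$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $J=1$.
\item The deterministic bridge $\gamma$ holds and $\nu+\lambda^\top s_1$ is nondecreasing in $y$, where $\nu(y,l)$ is the odds of treatment given $\gamma(Y_0,L)=y$ and $L=l$. In this case $\theta^-=\theta$.
\end{enumerate}
If in (b) the function $\nu-\lambda^\top s_1$ is also nonincreasing, construct the upper endpoint from $1-Y_1$ and $-\lambda$ under the same conditions. Then $\mathrm{CI}$ has length $O_P(n^{-1/2})$.
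\end{corollary}

For $J=2$, both monotonicity conditions hold for large $\lambda$ whenever, uniformly in $l$, $\nu$ is Lipschitz and $s_1$ has slope bounded below by a positive constant. Protection against an arbitrary stochastic bridge then costs nothing in rate.

\section{Discussion}

We have separated two ingredients of the distributional bridge. The first, that the baseline outcome is at least as informative about the confounder as the follow-up outcome, remains an assumption, although a refutable one. The second, that the bridge is deterministic and monotone, can be verified with a suitable second control group. When it fails, the same group yields sharp bounds.

The results have limits. The model excludes shocks specific to a group, as well as confounders whose influence first appears at follow-up. The closed form and the exact criterion cover at most two control groups. For more groups, the sharp bounds are given by the optimization in Theorem~\ref{thm:dual}. Outside the cases of Corollary~\ref{cor:rootn}, we prove coverage but no rate of convergence to the sharp endpoints. We make no efficiency claim and have not studied finite-sample performance.

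\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Material}
\section{Proofs}\label{app:proofs}

We use two published results.

\emph{Strassen's theorem} \citep{strassen1965}. Let $\mu,\mu'$ be finite measures on $[0,1]$ with equal masses and first moments, such that $\int(k-s)_+\dd\mu\le\int(k-s)_+\dd\mu'$ for all $k$. Then some Markov kernel $\tau$ carries $\mu$ to $\mu'$, with $\tau(s,\cdot)$ of mean $s$ for $\mu$-almost every $s$. We call $\tau$ a martingale kernel.

\emph{The minimax theorem} \citep{fan1953}. Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $X'$ be convex. If a real function $f$ on $X\times X'$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_{X'}f=\inf_{X'}\max_Xf$.

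Write $\mu_t$ for the law of $S_t$ among controls. A martingale kernel $\tau$ from $\mu_1$ to $\mu_0$ defines a coupling, its \emph{lift}: draw $Y_1\sim P_1$, then $s\sim\tau(S_1,\cdot)$, then $Y_0\sim P_0(\cdot\mid S_0=s)$. The lift belongs to $\M$.

\subsection{Theorems \ref{thm:set} and \ref{thm:dual}}

\begin{proof}
(I) Call a kernel $K(\mathrm dy\mid y_0,l)$ \emph{compatible} if, for almost every $l$, it carries $P_{0,j}$ to $P_{1,j}$ for each control group of positive probability. Let $\Pi=P_0\otimes K$. Multiplying by $\Pr(G=j\mid A=0)$ shows that compatibility means
\[
\E_\Pi\{\Pr(G=j\mid Y_0,A=0)\,f(Y_1)\}=\E_0\{\Pr(G=j\mid Y_1,A=0)\,f(Y_1)\}
\]
for all $j$ and all bounded $f$. The sum over $j$ says that $\Pi$ has second marginal $P_1$. The equations for $j\ge2$ then say \eqref{eq:mart}. So $K$ is compatible exactly when $\Pi\in\M$ for almost every $l$. In that case $K$ carries the treated baseline law $rP_0$ to $Q_\Pi$.

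(II) Suppose that the assumptions hold, and let $K(\cdot\mid y_0,l)$ be the law of $\gamma(y_0,l,\xi)$. By latent unconfoundedness, the equality in Assumption~\ref{as:bridge} holds given $(L,U,G)$, and hence given $(L,G)$. Thus $K$ is compatible and the counterfactual law is $Q_\Pi$.

Conversely, let $K$ be compatible and take $U=G$. Set the realized potential outcomes equal to the observed ones, and for treated units draw $Y_1^{a=0}$ from $K(\cdot\mid Y_0,L)$. Every kernel into a standard Borel space can be written as the law of $\gamma(y_0,l,\xi)$. Both assumptions then hold, the law of $W$ is unchanged, and the counterfactual law is $Q_\Pi$.

(III) As in Section~4.1, take $\Y_1$ compact and $h$ continuous. By overlap, a compatible kernel almost surely puts no mass outside the original outcome space. The set of all kernels, modulo null sets, is convex and weak$^*$ compact in the dual of $L^1(P_{Y_0,L};C(\Y_1))$. Define
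\[
\mathcal L(K,\psi)=\E\Bigl[(1-A)\psi_G(Y_1,L)+\int\Bigl\{p_*h(y)-\sum_jp_j\psi_j(y,L)\Bigr\}K(\mathrm dy\mid Y_0,L)\Bigr].
\]
This is affine and continuous in $K$ and affine in $\psi$. The terms involving $\psi$ cancel for all $\psi$ exactly when $K$ is compatible. Hence $\inf_\psi\mathcal L$ equals $\E(A\int h\dd K)$ for compatible $K$, and $-\infty$ otherwise. For fixed $\psi$, the maximum over $K$ is attained by a measurable pointwise maximizer $\tilde\gamma$. The minimax theorem gives
\begin{equation}\label{eq:duality}
\max_{K\text{ compatible}}\E\Bigl(A\int h\dd K\Bigr)=\inf_{\psi\in\Psi}\E\{(1-A)\psi_G(Y_1,L)+\Phi_\psi(p,L)\},
\end{equation}
where an empty maximum is $-\infty$.

(IV) Suppose that $\M_l\ne\emptyset$ for almost every $l$, and let $\vartheta(l)=\max_{Q\in\Q_l}\int h\dd Q$. Apply \eqref{eq:duality} within the stratum $L=l$. The infimum may be taken over a countable dense subset of $C(\Y_1)^J$, so $\Pr(A=1\mid L=l)\,\vartheta(l)$ is measurable in $l$. For each $\psi$, it is at most the conditional expectation of the integrand on the right of \eqref{eq:duality}.

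The right side of \eqref{eq:duality} is therefore at least $\E\{A\vartheta(L)\}>-\infty$, so a compatible kernel exists. The left side is at most $\E\{A\vartheta(L)\}$ by (I). Both sides thus equal $\E\{A\vartheta(L)\}$. Subtracting from $\E\{Ah(Y_1)\}$ gives the formulas for $\theta^-$. Replacing $h$ by $-h$ gives $\theta^+$, and mixtures of kernels give the intermediate values.
\end{proof}

\subsection{Remark \ref{rem:pos}}

\begin{proof}
Fix a compatible $K$. Let $C_j$ be the joint outcome law in group $j$, and let $w_j=\Pr(G=j\mid A=0)$. Put $N_j=(r-c/2)P_{0,j}$, which has mass $n_j\ge c/2$, and $M_j=N_j\otimes(N_jK)/n_j$. Then $M_j\le2c^{-3}P_{0,j}\otimes P_{1,j}\le2c^{-4}C_j$.

With $\varepsilon=c^4/4$, introduce $2J$ latent types whose untreated outcome laws are proportional to $M_j$ and $C_j-\varepsilon M_j$. In each type, $K$ carries the first marginal to the second. Group $j$ is the mixture $\varepsilon M_j+(C_j-\varepsilon M_j)$. Give the treated the mixture
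\[
\sum_jw_j\{(1+c\varepsilon/2)M_j+(c/2)(C_j-\varepsilon M_j)\},
\]
whose marginals are $rP_0$ and $(rP_0)K$. Draw their $Y_1^{a=1}$ from its observed law given $Y_0$. The ratio of treated to control frequencies of each type is $1/\varepsilon+c/2$ or $c/2$, which gives latent positivity.
\end{proof}

\subsection{Lemma \ref{lem:conv}}

\begin{lemma}\label{lem:conv}
Let $F\ge0$ be continuous and $g\ge0$ be convex on $\R$. Then $f=\conv(F+g)-\conv F$ is convex and $f\ge g$.
\end{lemma}

\begin{proof}
The function $\conv F+g$ is a convex minorant of $F+g$, so $f\ge g$. At a point where $\conv F=F$ we have $f=g$, so a supporting line of $g$ also supports $f$. Near any other point $\conv F$ is affine, so $f$ is locally convex. Thus the continuous function $f$ has a local supporting line from below at every point.

If $f$ were not convex, $f$ minus one of its chords would have a positive interior maximum. At the leftmost maximizer, the local supporting line would force this difference to be locally constant. That contradicts the choice of the leftmost maximizer.
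\end{proof}

\subsection{Theorem \ref{thm:closed}}

\begin{proof}
(I) \emph{Every $Q_\Pi$ is bounded by $v$.} In case (a) this is the rearrangement inequality. In case (b), define
\[
d^\Pi_B(k)=\E_\Pi[(k-S_0)_+-(k-S_1)_+;\,Y_1\in B].
\]
By \eqref{eq:mart} and Jensen's inequality, $d^\Pi_B\ge0$. Also $d^\Pi_B+d^\Pi_{B^c}=D$, and $g_B+d^\Pi_B$ is convex. So $g_B+d^\Pi_B$ is a convex minorant of $g_B+D$. Applying this to $B$ and $B^c$ gives
\begin{equation}\label{eq:sandwich}
D-d_{B^c}\le d^\Pi_B\le d_B .
\end{equation}
With $\rho'$ the right derivative, Taylor's formula reads
\[
\rho(x)-\rho(s)-\rho'(s)(x-s)=\int\bigl\{(k-x)_+-(k-s)_++\Ind\{k>s\}(x-s)\bigr\}\dd\rho'(k).
\]
The integrand is nonnegative and $\mathrm d\rho'$ has one sign. Put $(x,s)=(S_0,S_1)$, condition on $Y_1$, and use Tonelli's theorem to get
\begin{equation}\label{eq:rep}
Q_\Pi(B)=\E_0[\rho(S_1);\,Y_1\in B]+\int d^\Pi_B\dd\rho' .
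\end{equation}
All terms are finite, because $\rho(S_1)$ lies between $\E_\Pi(R\mid Y_1)$ and an affine function of $S_1$. Now \eqref{eq:sandwich} gives $Q_\Pi\le v$.

(II) \emph{For every finite chain $\emptyset=B_0\subseteq\dots\subseteq B_m=\Y_1$, some $\Pi\in\M$ has $Q_\Pi(B_i)=v(B_i)$ for all $i$.} In case (a), couple $R$ comonotonically with $\sum_i\Ind_{B_i}(Y_1)$.

In case (b) with $\rho$ convex, put $C_i=B_i\setminus B_{i-1}$ and $V_i=\conv(g_{B_i}+D)$. Then $V_0=0$ and $V_m(k)=\E_0(k-S_0)_+$. By Lemma~\ref{lem:conv}, $V_i-V_{i-1}$ is convex and at least $g_{C_i}$. It equals $g_{C_i}$ outside $(0,1)$, since $0\le d_B\le D$ for every $B$. Hence
\[
V_i(k)-V_{i-1}(k)=\int(k-s)_+\,\eta_i(\mathrm ds)
\]
for a measure $\eta_i$ on $[0,1]$ with the same mass and first moment as the measure $P_1(S_1\in\cdot\,,Y_1\in C_i)$. Moreover, $\sum_i\eta_i=\mu_0$. Strassen's theorem gives a martingale kernel $\tau_i$ from $P_1(S_1\in\cdot\,,Y_1\in C_i)$ to $\eta_i$.

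Draw $Y_1\sim P_1$, then $s\sim\tau_i(S_1,\cdot)$ if $Y_1\in C_i$, then $Y_0\sim P_0(\cdot\mid S_0=s)$. This coupling lies in $\M$ and has $d^\Pi_{B_i}=V_i-g_{B_i}=d_{B_i}$. The claim follows from \eqref{eq:rep}. For concave $\rho$, use the chain of complements.

(III) \emph{Compactness.} Give $\Y_0$ and $\Y_1$ Polish topologies. The couplings of $P_0$ and $P_1$ form a weakly compact set. On this set, $\Pi\mapsto\E_\Pi\{a(Y_0)f(Y_1)\}$ is continuous for integrable $a$ and bounded $f$. Indeed, the marginals are fixed, so approximating $a$ and $f$ in $L^1$ by bounded continuous functions approximates the map uniformly. Therefore $\M$ is compact and convex, and the densities of the members of $\Q$ form a convex, weakly compact subset of $L^1(P_1)$.

(IV) By (I), (II) and the identity $\int h\dd Q=\int_0^\infty Q(h>t)\dd t$, equation \eqref{eq:choquet} holds for simple $h\ge0$. It extends to bounded $h\ge0$ by uniform approximation, and the maximum is attained by (III).

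Let $Q$ be a probability measure with $Q\le v$. Since $v(B)=\max_\Pi Q_\Pi(B)$ vanishes on $P_1$-null sets, $Q\ll P_1$. By \eqref{eq:choquet}, $\int h\dd Q\le\max_{Q'\in\Q}\int h\dd Q'$ for every bounded $h$. The Hahn--Banach theorem and (III) give $Q\in\Q$.

Finally, for real $Y_1$ take $h$ bounded, continuous and strictly increasing in \eqref{eq:choquet}. The maximizer attains $v((y,\infty))$ for a dense set of $y$, and so for all $y$, because both $v$ and the maximizer are continuous along increasing unions. A decreasing $h$ gives the other extreme.
\end{proof}

\subsection{Theorem \ref{thm:point}}

\begin{proof}
(I) \emph{Structure of $\M$.} Fix $\Pi\in\M$. If $D(k)=0$, then equality holds in Jensen's inequality: $\E_\Pi\{(k-S_0)_+\mid Y_1\}=(k-S_1)_+$. By \eqref{eq:mart}, also $\E_\Pi\{(S_0-k)_+\mid Y_1\}=(S_1-k)_+$. So almost surely $S_1\ge k$ implies $S_0\ge k$, and $S_1\le k$ implies $S_0\le k$.

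Apply this to a countable dense subset of $\{D=0\}$ that contains all endpoints of the intervals $I$. It follows that $S_0=S_1$ on $\{D(S_1)=0\}$, and that $S_0$ lies in the closure of $I$ on $\{S_1\in I\}$. For $k\in I=(a_1,a_2)$ we obtain
\[
D(k)=\E_\Pi[(S_0-k)_+-(S_1-k)_+;\,S_1\in I].
\]
By dominated convergence, $D(k)/(a_2-k)\to\Pi(S_1\in I,S_0=a_2)$ as $k\uparrow a_2$. The same argument applies at $a_1$. Hence $S_0\in I^*$ almost surely on $\{S_1\in I\}$. Since $D(k)>0$, the display and its mirror image also give
\begin{equation}\label{eq:sides}
\mu_0(I^*\cap(k,\infty))>0\quad\text{and}\quad\mu_0(I^*\cap(-\infty,k))>0\qquad(k\in I).
\end{equation}

(II) \emph{Sufficiency.} The density of $Q_\Pi$ is $\E_\Pi(R\mid Y_1)$. On $\{S_1\in I\}$ it equals $\alpha_I+\beta_IS_1$, by (i), (I) and \eqref{eq:mart}. Where $D(S_1)=0$ and the first alternative of (ii) holds, $R=\bar r(S_0)=\bar r(S_1)$.

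Let $N$ be the set of remaining values $s$, for which $D(s)=0$ and $Y_1$ is degenerate given $S_1=s$. As $P_1$ is atomless, $\mu_1$ has no atom in $N$, so we may delete the countably many interval endpoints from $N$. By (I), the events $\{S_0\in N\}$ and $\{S_1\in N\}$ then agree almost surely. On this event $S_0=S_1$, and $S_1$ and $Y_1$ determine each other. Hence $\E_\Pi(R\mid Y_1)=\E_\Pi(R\mid S_0)=\bar r(S_1)$ there. This proves \eqref{eq:point} for every $\Pi\in\M$.

(III) \emph{Necessity of (ii).} Suppose that (ii) fails. By countability, there are a rational $t$, a set $B$ in a countable algebra generating the Borel sets of $\Y_1$, and a set $N\subseteq\{D=0\}$ with $\mu_1(N)>0$, such that $P_0(R>t\mid S_0=s)$ and $P_1(B\mid S_1=s)$ lie in $(0,1)$ for all $s\in N$. Put
\[
a(Y_0)=\Ind\{R>t\}-P_0(R>t\mid S_0),\qquad f(Y_1)=\Ind_B(Y_1)-P_1(B\mid S_1).
\]
Let $\Pi_0$ be the lift of any martingale kernel from $\mu_1$ to $\mu_0$, and reweight it by the nonnegative factor $1+a(Y_0)f(Y_1)\Ind\{S_1\in N\}$. Under $\Pi_0$, $a$ has mean zero given $(S_0,Y_1)$, and $f$ has mean zero given $(S_1,Y_0)$. So the laws of $(S_0,Y_1)$ and of $Y_0$ are unchanged, and the new coupling lies in $\M$. The counterfactual probability of $B$ increases by
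\[
\int_N\Cov_0(R,\Ind\{R>t\}\mid S_0=s)\,\Var_0(\Ind_B\mid S_1=s)\,\mu_1(\mathrm ds)>0 .
\]

(IV) \emph{Necessity of (i).} Fix $I$. By (I), $\mu_1(I)>0$, so there is a compact interval $E=[e_1,e_2]\subset I$ with $\mu_1(E)>0$. Let $H=[u_1,u_2]\subseteq I^*$ be a compact interval such that $H_-=[u_1,e_1)$ and $H_+=(e_2,u_2]$ both have positive $\mu_0$-measure. By \eqref{eq:sides}, an increasing sequence of such intervals exhausts $I^*$. We construct a member of $\M$ that dominates a product measure on $\{S_0\in H\}\times\{S_1\in E\}$.

The interval $E$ lies strictly between the means of $\mu_0$ on $H_-$ and on $H_+$. So for small $\delta>0$ there are nonnegative affine functions $w_\pm$ on $E$ such that
\[
\tau(s,\cdot)=\delta\,\mu_0|_H+w_-(s)\,\mu_0|_{H_-}+w_+(s)\,\mu_0|_{H_+}
\]
is a probability measure with mean $s$. Let $\tilde\mu_1=\mu_1|_E$, and let $\tilde\mu_0$ be its image under $\tau$. Then $\tilde\mu_0$ is at most a constant multiple of $\mu_0$. The function $\tilde D(k)=\int(k-s)_+\dd(\tilde\mu_0-\tilde\mu_1)$ is Lipschitz and vanishes outside $(u_1,u_2)$. By the definition of $I^*$, $D(k)$ is at least a positive multiple of $\min(k-u_1,u_2-k)$ on $H$.

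Hence, for small $\varepsilon>0$, both $\mu_t-\varepsilon\tilde\mu_t$ are nonnegative measures and $D-\varepsilon\tilde D\ge0$. Apply Strassen's theorem to these two measures, add back $\varepsilon\tilde\mu_1\otimes\tau$, and lift. The result is $\Pi_0\in\M$ with
\[
\Pi_0\ge\varepsilon\delta\,P_0|_{\{S_0\in H\}}\otimes P_1|_{\{S_1\in E\}} .
\]

Suppose that $R$ is not affine in $S_0$ on $\{S_0\in H\}$. By the Hahn--Banach theorem, there is a bounded $a(Y_0)$ supported there with $\E_0a=\E_0(aS_0)=0$ and $\E_0(aR)\ne0$. Since $P_1$ is atomless, there is a bounded nonzero $f(Y_1)$ of mean zero supported on $\{S_1\in E\}$. For small $t>0$, the measure $\Pi_0+t\,(aP_0)\otimes(fP_1)$ belongs to $\M$. Its counterfactual density differs from that of $\Pi_0$ by $t\,\E_0(aR)f\neq0$.

So if $\Q$ is a singleton, $R$ is affine in $S_0$ on each $\{S_0\in H\}$. The coefficients agree across nested intervals, because $\mu_0$ charges both $H_-$ and $H_+$. This gives (i).
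\end{proof}

\subsection{Theorem \ref{thm:size}}

\begin{proof}
For $\Pi\in\M$, condition \eqref{eq:mart} gives $\E_\Pi\|S_0-S_1\|^2=\Delta$. Also
\[
|\rho(S_0)-\rho(S_1)-\nabla\rho(S_1)^\top(S_0-S_1)|\le\tfrac\kappa2\|S_0-S_1\|^2,
\]
and the linear term has mean zero given $Y_1$. Since $\mathrm dQ_\Pi/\mathrm dP_1=\E_\Pi(R\mid Y_1)$, the first inequality follows. If $R=\rho(S_0)$, any two such densities are within $\kappa\Delta$ in $L^1$, so the corresponding probabilities of any event are within $\kappa\Delta/2$.

For equality, take $J=2$ and $\mu_0\ne\mu_1$ with $D\ge0$ and $\mu_0\ge\mu_1/2$. Let $Y_0=S_0$, let $Y_1$ consist of $S_1$ and an independent fair coin, and let $B$ be the event of heads. Take $\rho(s)=s^2/\E_0S_0^2$, so that $\kappa=\rho''$. Then $g_B+D=\int(k-s)_+\dd(\mu_0-\mu_1/2)$ is convex, so $d_B=d_{B^c}=D$. By Theorem~\ref{thm:closed} and \eqref{eq:rep}, $Q(B)$ ranges over an interval of length $\kappa\int D(k)\dd k=\kappa\Delta/2$.
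\end{proof}

\subsection{Corollary \ref{cor:placebo}}

\begin{proof}
Let $\Pi\in\M$ be generated by the true bridge, and put $\Lambda(a)=\E_\Pi[a(Y_0)\{\gamma_0(Y_0)-Y_1\}]$. Then $b=\Lambda(r_2)$ and $b_*=\Lambda(r)$. Let $a$ be integrable and nondecreasing. The pair $(a(Y_0),\gamma_0(Y_0))$ is comonotone and has the same marginals as $(a(Y_0),Y_1)$. By Hoeffding's covariance identity, $\Lambda(a)$ is the integral of the difference of their joint distribution functions, and this difference is nonnegative. So $\Lambda(a)\ge0$, with equality only if the two pairs have the same law. Taking $a=r_2$, $a=r-\underline k\,r_2$ and $a=\overline k\,r_2-r$ gives $b\ge0$ and part (b).

If $b=0$, then $Y_1=\gamma_0(Y_0)$ under $\Pi$, because $r_2$ is one-to-one. Thus $\gamma(Y_0,\xi)=\gamma_0(Y_0)$ almost surely among controls, and by overlap in the whole population. Assumption~\ref{as:bridge} then holds with $\gamma_0$. Conversely, a deterministic bridge is a nondecreasing map from $P_0$ to $P_1$, so it equals $\gamma_0$ almost everywhere. It carries $P_{0,2}$ to $P_{1,2}$, whence $b=0$.
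\end{proof}

\subsection{Theorem \ref{thm:ci}}

\begin{proof}
Condition on the training data and let $\tilde\theta=\E\varphi/\pi$. Since $\E(e_G\mid Y_0,L)=p$ and $\mathbb S_c$ is convex,
\[
\pi|\tilde\theta-\theta(\hat\psi,\hat\Phi)|
=\bigl|\E\{\hat\Phi(p,L)-\hat\Phi(\hat p,L)-\nabla\hat\Phi(\hat p,L)^\top(p-\hat p)\}\bigr|
\le\tfrac C2\|\hat p-p\|_2^2=o_P(n^{-1/2}).
\]
Moreover, $\hat\theta^--\tilde\theta=(n\hat\pi)^{-1}\sum_i(\varphi_i-A_i\tilde\theta)$. The summands are independent, centered and uniformly bounded, with variance at least $c^2$. The Berry--Esseen theorem gives a normal approximation that is uniform over the training data. By Chebyshev's inequality, $\hat\pi-\pi$ and $(\hat\sigma^-)^2-\Var(\varphi-A\tilde\theta)/\pi^2$ tend to zero in probability, again uniformly. This proves the first claim. The second follows from \eqref{eq:weak}, its counterpart for $\theta^+$, and a union bound.
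\end{proof}

\subsection{Corollary \ref{cor:rootn}}

\begin{proof}
Suppress $l$. Let $\hat M(y)=\int_0^y\hat m$ and $\hat M^*(t)=\max_{y\in[0,1]}\{ty-\hat M(y)\}$. For $q\in\mathbb S_c$, the objective defining $\hat\Phi$ is $(q_*+\sum_j\lambda_jq_j)y-(1-q_*)\hat M(y)$. It is strongly concave with modulus $c^2$, so its maximizer $y(q)$ is unique and Lipschitz in $q$. Thus $\nabla\hat\Phi(q)=(y,-\hat\psi_1(y),\dots,-\hat\psi_J(y))$ at $y=y(q)$, which is bounded and Lipschitz. Since $\hat\Phi(q)=q^\top\nabla\hat\Phi(q)$, we also obtain \eqref{eq:score}.

We have $\hat\Phi(p)=(1-p_*)\hat M^*(T)$. Given $A=0$ and $L$, the variable $T$ has the law of $m_\lambda(Y_1)$. Therefore
\[
\pi\theta(\hat\psi,\hat\Phi)=\E(AY_1)-\E\bigl[(1-A)\{\hat M(Y_1)+\hat M^*(m_\lambda(Y_1))-\lambda_GY_1\}\bigr].
\]
Strong convexity gives $0\le\hat M(y)+\hat M^*(t)-ty\le\{t-\hat m(y)\}^2/(2c)$. Hence $\theta(\hat\psi,\hat\Phi)=\theta_\lambda+o_P(n^{-1/2})$, where
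\[
\pi\theta_\lambda=\E(AY_1)-\E\bigl[(1-A)Y_1\{m_\lambda(Y_1)-\lambda_G\}\bigr].
\]
By Theorem~\ref{thm:ci}, it remains to show that $\theta_\lambda=\theta^-$.

In each stratum, $T-\lambda^\top S_0$ equals $R$ times the stratum's odds of treatment. For $\Pi\in\M$, rearrangement and \eqref{eq:mart} give
\[
\E_\Pi\{(T-\lambda^\top S_0)Y_1\}\le\E_0\bigl[Y_1\{m_\lambda(Y_1)-\lambda^\top S_1\}\bigr].
\]
Since $\E_0(\lambda_G\mid Y_1)=\lambda^\top S_1$, averaging over $L$ gives $\theta_\lambda\le\theta^-$. In case (a) the comonotone coupling belongs to $\M$, so equality holds.

In case (b), $\gamma$ is almost surely one-to-one, because it is monotone and $P_1$ is atomless. Hence $T=(\nu+\lambda^\top s_1)(\gamma(Y_0))$, and so $m_\lambda=\nu+\lambda^\top s_1$ almost everywhere. It follows that
\[
\E\bigl[(1-A)Y_1\{m_\lambda(Y_1)-\lambda_G\}\bigr]=\E\bigl[(1-A)\gamma(Y_0)\,\nu(\gamma(Y_0))\bigr]=\E\{A\gamma(Y_0)\}=\E(AY_1^{a=0}).
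\]
So $\theta_\lambda=\theta$, and $\theta_\lambda\le\theta^-\le\theta$ gives equality throughout. The same calculation with $1-Y_1$ and $-\lambda$ shows that $\hat\theta^+=\theta+O_P(n^{-1/2})$. As $\hat\sigma^\pm=O_P(1)$, the interval has length $O_P(n^{-1/2})$.
\end{proof}

\end{document}
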